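# Pricing the Outputs of the Sparse Vector Technique

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) compares noisy query answers with a noisy threshold. It charges one unit of privacy for a positive outcome and nothing for a negative one. We ask what must be charged when the outcomes stay secret and only a function of them is published. For Laplace noise we answer this exactly, for every randomized function. Fix some outcomes, toss fair coins for the others, and add up the posterior biases toward "positive" that a given output creates. The largest such sum is the *price* of that output. Charging the price preserves the guarantee of SVT, and at every privacy budget, charging less breaks it. For example, a parity of any number of outcomes costs one unit, and a backtracking search pays only for the path it returns. We also determine the exact price under exponential noise, and extend the resulting privacy bound to arbitrary private algorithms.

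## 1. Introduction

SVT [14, 15] answers an unlimited stream of threshold queries under differential privacy (DP), provided that it stops after $c$ positive outcomes. Lyu, Su and Li [21] compared six versions of it. Their Algorithm 6 publishes every outcome and is not private. Their Algorithm 1 is private. Apart from the noise scale, the private version is a post-processing of the other: it erases everything after the $c$-th positive.

This suggests a question. *Which other functions of the outcomes can be published, and how many positives is each of them worth?* One may want to publish the first pair of related queries that are both positive, a majority vote, a checksum, or the result of a search with many dead ends. The proof in [21] does not cover these outputs, because it writes the probability of an output as a product with one factor per query. One can pay for every positive inspected along the way, but this may overcharge by a factor proportional to the number of queries.

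Our first goal is to find the least valid charge for every possible output. Our second goal is to evaluate it for natural examples. Our third goal concerns the setting of Cohen et al. [10], in which threshold comparisons are replaced by arbitrary $\epsilon_0$-DP algorithms. The contributions are as follows.

1. We define the price of an output by a finite combinatorial formula. It is a valid charge (Theorem 3), and no smaller charge is valid (Theorem 4). The same holds for monotonic queries.
2. We show that the price is at most the number of *pivotal* positives, those whose individual removal changes the output. It can be far smaller, as it is for linear sketches and permutation automata. With exponential query noise, the pivotal count is the exact price.
3. For arbitrary private algorithms, we strengthen the bound $(2c+\gamma)\epsilon_0$ of [10] so that $c$ counts only pivotal results. This makes backtracking free. We also show that every procedure which combines private tests at a privacy cost proportional to $\epsilon_0$ contains a noisy threshold in a precise sense.

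Section 2 fixes notation. Section 3 proves the characterization, and Section 4 computes prices. Sections 5 and 6 treat exponential noise and general private algorithms. Section 7 discusses related work, and Section 8 concludes.

## 2. Background

**Definition 1 ($\epsilon$-DP [13]).** A mechanism $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]$ for all neighboring datasets $D,D'$ and all events $E$. For an interactive mechanism, this must hold for the transcript with every analyst.

All queries have sensitivity at most $\Delta$. We write $\mathsf{Lap}(b)$ for a variable with density $e^{-|z|/b}/(2b)$, and $t_+=\max(t,0)$. The all-ones vector is $\mathbf 1$, and the indicator vector of a set $S$ is $\mathbf 1_S$.

The SVT of [21] draws $\rho=\mathsf{Lap}(\Delta/\epsilon_1)$ once, and draws $\nu_i=\mathsf{Lap}(2c\Delta/\epsilon_2)$ for each query. Outcome $i$ is positive ($\top$) if $q_i(D)+\nu_i\ge T_i+\rho$, and negative ($\bot$) otherwise. Stopping after $c$ positives gives $(\epsilon_1+\epsilon_2)$-DP.

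**Definition 2 (Rule).** A *rule* $F$ is a randomized map from subsets of $[k]$ to a finite set. It has no access to the dataset. For an output $y$, let $f_y(A)=\Pr[F(A)=y]$. We drop the subscript when $y$ is fixed.

The argument $A$ will be the set of positives. Rules include bounded procedures that choose queries adaptively from secret outcomes: give a coordinate to every call the procedure might make, and evaluate only those it reaches.

For $p\in[0,1]^k$, write $A\sim p$ if each $i$ belongs to $A$ independently with probability $p_i$. Put $f(p)=\mathbb E_{A\sim p}f(A)$. This function is affine in each $p_i$, and

$$p_i\,\partial_if(p)=\mathbb E_{A\sim p}\big[f(A)-f(A\setminus\{i\})\big].\tag{1}$$

We ignore outputs with $f\equiv0$. For all other outputs, $f(p)>0$ on $(0,1)^k$.

## 3. SVT with Release Rules

Alg. 1 keeps the noise and the counter of [21], and lets the analyst choose what is published.

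> **Algorithm 1. SVT with release rules.**
>
> **Input:** $D$, $\Delta$, $\epsilon_1$, $\epsilon_2$, and a real cutoff $c>0$.
>
> Draw $\rho=\mathsf{Lap}(\Delta/\epsilon_1)$. Set $b=2c\Delta/\epsilon_2$ and count $=0$. In each round:
>
> 1. Receive queries $q_1,\dots,q_k$, thresholds $T_1,\dots,T_k$, a rule $F$, and charges $w(y)\ge0$.
> 2. Abort if count $+\max_yw(y)>c$.
> 3. Draw fresh $\nu_i=\mathsf{Lap}(b)$, and let $A=\{i:q_i(D)+\nu_i\ge T_i+\rho\}$.
> 4. Publish $y=F(A)$, and add $w(y)$ to count.

An *ordinary round* publishes the outcome of a single query, with $w(\top)=1$ and $w(\bot)=0$. Using only ordinary rounds gives the SVT of [21].

**Definition 3 (Price).** The price of an output $y$, with $f=f_y$, is

$$\pi(f)=\max_{\substack{p\in\{0,\frac12,1\}^k\\ f(p)>0}}\ \sum_{i:\,p_i=1/2}\Big(2\Pr_{A\sim p}[\,i\in A\mid F(A)=y\,]-1\Big)_+ .$$

The price does not involve the data, the noise scale or the budget. In an ordinary round, $\top$ has price 1 and $\bot$ has price 0. Table 1 lists further values, which are derived in Section 4.

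| Published output | Price |
|---|---|
| $B$ is the first set in a public list that is entirely positive | $\lvert B\rvert$ |
| No set in the list is entirely positive | $0$ |
| An increasing predicate is true | size of its largest minimal true set |
| There are exactly $j$ positives | $j$ |
| The values of $r$ parity checks | at most $r$ |
| The final state of an $\omega$-state permutation automaton | at most $\omega-1$ |
| The value of a circuit of size $N$ and depth $h$, flipped with probability $1/4$ | $O(\log N)^{h-1}$ |

*Table 1. Prices, in units of one ordinary positive.*

### 3.1 Privacy Proof for Alg. 1

The proof has two steps. We first show that the finitely many points in Definition 3 control all query answers. We then shift the threshold, as in [21]. Let

$$W(p)=\sum_i\min(p_i,1-p_i)\,\big(\partial_if(p)\big)_+ .$$

**Lemma 1.** *We have $W(p)\le\pi(f)f(p)$ for all $p\in[0,1]^k$. The supremum of $W/f$ over $(0,1)^k$ equals $\pi(f)$.*

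*Proof.* Let $p\in\{0,\frac12,1\}^k$ have $f(p)>0$ and $p_i=\frac12$. Let $f^0$ and $f^1$ be the values of $f$ when $p_i$ is changed to 0 and to 1. By Bayes' rule,

$$2\Pr[\,i\in A\mid F(A)=y\,]-1=\frac{f^1-f^0}{f^1+f^0}=\frac{\frac12\partial_if(p)}{f(p)}.$$

Hence $\pi(f)$ is the maximum of $W/f$ over the grid points with $f(p)>0$. At a grid point with $f(p)=0$, we have $f^0=f^1=0$ whenever $p_i=\frac12$, so $W(p)=0$. Thus $H=W-\pi(f)f$ is nonpositive on the whole grid.

Now take any $p$, and vary one coordinate $p_j$ within $[0,\frac12]$ or within $[\frac12,1]$. The $j$-th term of $W$ is affine, because $\partial_jf$ does not depend on $p_j$. Every other term is a nonnegative constant times the positive part of an affine function. Since $f$ is affine, $H$ is convex on each of the two intervals. We can therefore move $p_j$ into $\{0,\frac12,1\}$ without decreasing $H$. Doing this for each $j$ in turn gives $H(p)\le0$.

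The second claim follows from the continuity of $W/f$ at a maximizing grid point. ∎

The weights in $W$ come from the Laplace distribution. Let $L(t)=\Pr[t+\mathsf{Lap}(1)\ge0]$. Then $L(t)=e^t/2$ for $t\le0$, and $L(t)=1-e^{-t}/2$ for $t\ge0$. Hence $L'=\min(L,1-L)$. Define

$$\varphi(x)=f\big(L(x_1),\dots,L(x_k)\big),\qquad x\in\mathbb R^k.$$

This function is continuously differentiable, with values in $(0,1]$.

**Lemma 2.** *We have $\sup_x\sum_i(\partial_i\ln\varphi(x))_+=\pi(f)$. If $0\le x_i-x_i'\le\eta$ for all $i$, then $\varphi(x)\le e^{\eta\pi(f)}\varphi(x')$.*

*Proof.* By the chain rule, the sum equals $W(p)/f(p)$ at $p_i=L(x_i)$, so Lemma 1 gives the first claim. Along the segment from $x'$ to $x$, the derivative of $\ln\varphi$ is $\sum_i(x_i-x_i')\partial_i\ln\varphi\le\eta\pi(f)$. Integrating gives the second claim. ∎

**Theorem 3.** *If $w(y)\ge\pi(f_y)$ for every output in every round, then Alg. 1 is $(\epsilon_1+\epsilon_2)$-DP.*

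*Proof.* Condition on the analyst's coins, and fix a finite transcript prefix $y_1,\dots,y_\ell$. It determines the queries, rules and charges of these rounds, as well as all decisions to abort. Its charges sum to at most $c$.

Let $\varphi_j$ be the function associated with $y_j$. Let $x^j(D,z)$ be the vector with entries $(q_i(D)-T_i-z)/b$ in round $j$, and let $\mu$ be the density of $\rho$. The prefix has probability

$$P_D=\int\mu(z)\prod_{j=1}^{\ell}\varphi_j\big(x^j(D,z)\big)\,dz .$$

For a neighbor $D'$, every entry of $x^j(D,z)-x^j(D',z+\Delta)$ lies in $[0,\eta]$, where $\eta=2\Delta/b=\epsilon_2/c$. Also $\mu(z)\le e^{\epsilon_1}\mu(z+\Delta)$. Lemma 2 gives

$$P_D\le e^{\epsilon_1+\eta c}\int\mu(z+\Delta)\prod_{j=1}^{\ell}\varphi_j\big(x^j(D',z+\Delta)\big)\,dz=e^{\epsilon_1+\epsilon_2}P_{D'} .$$

The inequality extends from finite prefixes to all events. ∎

### 3.2 Variants That Charge Less

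Lemma 2 is sharp for a fixed threshold. The analyst does not know the threshold, however, and averaging over it might reduce the loss. We show that the ordinary rounds in the rest of the run can remove this benefit. They can locate the threshold almost exactly, while using up their own share of the budget in full.

**Theorem 4.** *Fix any $\epsilon_1,\epsilon_2>0$, any rule $F$, and any charges with $w(y)<\pi(f_y)$ for some $y$. For every sufficiently large integer $n$, Alg. 1 with cutoff $c=n+w(y)$ is not $(\epsilon_1+\epsilon_2)$-DP. The violation occurs with a non-adaptive analyst who uses $F$ once and ordinary rounds afterward.*

*Proof.* Write $w=w(y)$ and choose $w'$ with $w<w'<\pi(f_y)$. By Lemma 2 and continuity, there are $x\in\mathbb R^k$, $S\subseteq[k]$ and $r>0$ such that

$$\sum_{i\in S}\partial_i\ln\varphi(\xi)\ge w'\qquad\text{whenever }\|\xi-x\|_\infty\le2r.\tag{2}$$

These choices do not depend on $n$. Put

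$$\eta=\epsilon_2/c,\qquad d=\Delta/b=\eta/2,\qquad\gamma=\epsilon_1/d,\qquad\lambda=n+\gamma.$$

We measure answers in units of $b$. The sensitivity is then $d$, and the threshold noise $u=\rho/b$ has density $\frac\gamma2e^{-\gamma|u|}$.

**The queries.** Let $M$ be large and let $m=\lceil2\lambda e^M\rceil$. All thresholds are zero. The analyst uses $F$ and then $m+n$ ordinary rounds, with the following answers.

| Queries | On $D$ | On $D'$ |
|---|---|---|
| Input to $F$ | $x+M\mathbf 1$ | $x+(M+d)\mathbf 1-\eta\mathbf 1_S$ |
| Next $m$ | $0$ | $d$ |
| Last $n$ | $0$ | $d-\eta$ |

Each answer changes by at most $d$. All these queries can be taken to be affine functions of one counting query.

Consider the transcript $(y,\bot^m,\top^n)$. If $n\ge\max_{y'}w(y')$, the algorithm does not abort before completing it. Let $P_0$ and $P_1$ be its probabilities on $D$ and $D'$. For $j\in\{0,1\}$, the substitution $u=M+v+jd$ gives

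$$P_j=\int\frac\gamma2e^{-\gamma|M+v+jd|}\,\varphi(x-v\mathbf 1-j\eta\mathbf 1_S)\,\big(1-L(-M-v)\big)^m\,L(-M-v-j\eta)^n\,dv .$$

**The limit $M\to\infty$, with $n$ fixed.** Multiply by $K=2^{n+1}e^{\lambda M}/\gamma$. For each fixed $v$, the integrand then converges to

$$e^{-j(\epsilon_1+n\eta)}\,\varphi(x-v\mathbf 1-j\eta\mathbf 1_S)\,e^{-\lambda(v+e^{-v})}.$$

We have $L(t)\le e^t/2$ for all $t$, and $(1-L(-M-v))^m\le\exp(-\lambda e^{-v})$ for $v\ge-M$. So on $v\ge-M$, the multiplied integrand is at most the integrable function $e^{-\lambda(v+e^{-v})}$. The range $v<-M$ contributes at most $K2^{-m}$, which tends to zero. By dominated convergence,

$$\lim_{M\to\infty}\frac{P_0}{P_1}=e^{\epsilon_1+n\eta}\,\frac{\mathbb E\,\varphi(x-V\mathbf 1)}{\mathbb E\,\varphi(x-V\mathbf 1-\eta\mathbf 1_S)},\tag{3}$$

where $V$ has density proportional to $e^{-\lambda(v+e^{-v})}$.

**Large $n$.** The variable $e^{-V}$ has the Gamma distribution with shape and rate $\lambda$. Since $\lambda\ge n$, the Chernoff bound gives $\Pr[|V|>r]\le2e^{-an}$, where $a>0$ depends only on $r$. This is $o(\eta)$, because $\eta=\epsilon_2/(n+w)$. Also $V\to0$ in probability, so $\mathbb E\,\varphi(x-V\mathbf 1)\to\varphi(x)>0$.

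If $|V|\le r$ and $\eta\le r$, then (2) gives $\varphi(x-V\mathbf 1-\eta\mathbf 1_S)\le e^{-w'\eta}\varphi(x-V\mathbf 1)$. For $|V|>r$ we use $\varphi\le1$. For large $n$ this yields

$$\frac{\mathbb E\,\varphi(x-V\mathbf 1-\eta\mathbf 1_S)}{\mathbb E\,\varphi(x-V\mathbf 1)}\le e^{-w'\eta}+o(\eta)<e^{-w\eta}.$$

The limit in (3) therefore exceeds $e^{\epsilon_1+(n+w)\eta}=e^{\epsilon_1+\epsilon_2}$. So does $P_0/P_1$ for some finite $M$. ∎

Theorems 3 and 4 together say that a system of charges is valid for all cutoffs if and only if every charge is at least the price.

It matters that the run is allowed to continue. An increasing yes/no rule, used once with a threshold of its own, is $\epsilon_1$-DP whatever its price, because one can shift $\rho$ down for "yes" and up for "no". Once the threshold is shared with other rounds, only one direction is available. This is the difficulty that [21] identified behind several incorrect variants of SVT, and Theorem 4 quantifies it for every rule.

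### 3.3 Monotonic Queries

Queries are *monotonic* if, for each pair of neighbors, all answers move in the same direction. The factor of two saved in [21] carries over to all rules.

**Theorem 5.** *For monotonic queries, Theorems 3 and 4 hold with $b=c\Delta/\epsilon_2$.*

*Proof.* In Theorem 3, shift $z$ by $\Delta$ if the answers increase from $D$ to $D'$, and do not shift it otherwise. In both cases the entries decrease by amounts in $[0,\Delta/b]$, and $\Delta/b=\epsilon_2/c$.

In Theorem 4 we now have $d=\eta$. Each answer in the table increases by $0$ or $d$, so the queries are monotonic. The calculation is unchanged. ∎

## 4. Computing Prices

Definition 3 ranges over $3^k$ points. For many rules it can be evaluated or bounded directly.

### 4.1 Pivotal Positives

Define the *pivot number* of an output by

$$s(f)=\max_{A:\,f(A)>0}\ \frac{\sum_{i\in A}\big(f(A)-f(A\setminus\{i\})\big)_+}{f(A)} .$$

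For a deterministic rule, this is the largest number of pivotal positives in a set that produces the output.

**Lemma 6.** *We have $\pi(f)\le s(f)$. If $p_i'=\theta_ip_i$ with $\theta_i\in[e^{-\eta},1]$ for all $i$, then $f(p)\le e^{\eta s(f)}f(p')$.*

*Proof.* By (1) and the convexity of $t_+$,

$$\sum_i\big(p_i\partial_if(p)\big)_+\le\mathbb E_{A\sim p}\sum_i\big(f(A)-f(A\setminus\{i\})\big)_+\le s(f)f(p).\tag{4}$$

The left side is at least $W(p)$, so $\pi(f)\le s(f)$. Along the path $p_i(\tau)=\theta_i^\tau p_i$, inequality (4) gives $\frac d{d\tau}f(p(\tau))\ge-\eta s(f)f(p(\tau))$. Thus $e^{\eta s(f)\tau}f(p(\tau))$ is nondecreasing on $[0,1]$. ∎

**Theorem 7.**

*(a) An output has price zero if and only if $f$ is nonincreasing under inclusion.*

*(b) Suppose that $f(A)=0$ unless $B\subseteq A$, and that $f(A\setminus\{i\})\ge f(A)$ for all $i\notin B$. Then $\pi(f)=s(f)=|B|$.*

*(c) If $f$ is the indicator of an increasing predicate, then $\pi(f)=s(f)$ is the size of its largest minimal true set.*

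*(d) If $f$ is the indicator of $|A|=j$, then $\pi(f)=s(f)=j$.*

*Proof.* If $f$ is nonincreasing, then $W=0$. Otherwise some edge of the cube increases $f$, and the midpoint of that edge shows that $\pi(f)>0$. This proves (a).

For the other lower bounds we use the following observation.

$(\ast)$ *If $B\subseteq A_0$, $f(A_0)>0$, and $f(A_0\setminus J)=0$ for every nonempty $J\subseteq B$, then $\pi(f)\ge|B|$.*

To see this, toss fair coins on $B$ and fix the other outcomes as in $A_0$. The output then reveals that all the coins are positive.

In (b), take any $A_0$ with $f(A_0)>0$. In (c), let $A_0=B$ be a largest minimal true set. In (d), let $A_0=B$ be any set of size $j$.

For the upper bounds, note that each element contributes at most 1 to the ratio defining $s(f)$. In (b), only elements of $B$ contribute. In (c), fix a minimal true subset of $A$; only its elements contribute. In (d), $A$ has $j$ elements. Lemma 6 completes the proof. ∎

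Part (b) covers any rule that reports the first entirely positive set in a public list. The positives outside the reported set cost nothing, however many there are.

For example, group the queries into $k/2$ pairs and report the first positive pair, if there is one. The price is at most 2. A deterministic evaluation of this rule through ordinary rounds can be charged $k/2$. This happens when, in every pair, the member inspected first is positive and the other is negative.

### 4.2 Rules with Many Pivotal Positives

A rule can be cheap even when every positive is pivotal. At a grid point, $\frac12|\partial_if(p)|$ is the absolute value of a first-level Fourier coefficient of $f$ restricted to the fair coins. We can therefore use two known bounds.

- **Lee, Pyne and Vadhan [18].** If a $\{0,1\}$-valued function $g$ is computed by a regular read-once branching program of width $\omega$, then $\sum_i|\hat g(\{i\})|\le(\omega-1)\,\mathbb Eg$ under the uniform distribution.
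- **Boppana [2].** A circuit with unbounded fan-in AND and OR gates and negations, of size $N$ and depth $h$, has average sensitivity $O(\log N)^{h-1}$.

A *permutation automaton* reads the outcomes in order. At each step, each of the two possible outcomes permutes the states.

**Theorem 8.**

*(a) Every output of a linear map $\mathbb F_2^k\to\mathbb F_2^r$ has price at most $r$.*

*(b) Every final state of an $\omega$-state permutation automaton has price at most $\omega-1$. Equality holds for $|A|\bmod\omega$ when $k\ge2\omega-2$.*

*(c) If the value of a circuit of size $N$ and depth $h$ is flipped with probability $1/4$, both outputs have price $O(\log N)^{h-1}$.*

*Proof.* (a) Given the output, the fair coins are uniform on an affine subspace of codimension at most $r$. On this subspace every coordinate is constant or unbiased, and at most $r$ coordinates are constant.

(b) Fixing some outcomes leaves a permutation branching program, which is regular. The bound of [18] then gives $W(p)\le(\omega-1)f(p)$ at every grid point. For equality, choose $A_0$ with the required residue and $\omega-1\le|A_0|\le2\omega-2$. Apply $(\ast)$ to any $B\subseteq A_0$ of size $\omega-1$.

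(c) Here $f=\frac14+\frac12g$, where $g$ is the circuit or its negation. At a grid point, $f(p)\ge\frac14$, and $W(p)$ is at most one quarter of the average sensitivity of the restricted circuit. Apply [2]. ∎

## 5. Laplace versus Exponential Noise

Exponential query noise has been proposed as a more accurate replacement for Laplace noise [12, 20]. The two give the same charges in ordinary rounds. For other rules they can differ greatly.

**Theorem 9.** *If each $\nu_i$ in Alg. 1 is exponential with mean $b$, then Theorems 3, 4 and 5 hold with $s(f)$ in place of $\pi(f)$.*

*Proof.* Now $L(t)=\min(1,e^t)$. Lowering $t$ by at most $\eta$ multiplies $L(t)$ by a factor in $[e^{-\eta},1]$. Lemma 6 therefore replaces Lemma 2 in the privacy proof.

For the converse, let $A$ attain $s(f)$. By (1), the ratio $\sum_i(p_i\partial_if(p))_+/f(p)$ equals $s(f)$ at $p=\mathbf 1_A$. For any $w'<s(f)$, it exceeds $w'$ at some nearby $p\in(0,1)^k$. Put $x_i=\ln p_i<0$. Near $x$, the function $\varphi$ is smooth and positive, with $\partial_i\varphi=p_i\partial_if$. So (2) holds for some $S$ and $r$.

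Repeat the proof of Theorem 4 with $m=\lceil\lambda e^M\rceil$ and $K=2e^{\lambda M}/\gamma$, using $L(t)\le e^t$. The range $v<-M$ now contributes zero. The limit (3) and the rest of the argument are the same. ∎

Thus the parity of $k$ outcomes costs at most one positive with Laplace noise, and at least $k-1$ positives with exponential noise.

## 6. General Private Algorithms

Let $\mathcal M_1,\dots,\mathcal M_k$ be $\epsilon_0$-DP algorithms with finite ranges and independent coins. They may return $\bot$. There is no threshold to perturb, so we use the *random dropping* of [10].

> **Algorithm 2. Random dropping with a release rule.**
>
> 1. Draw a secret $t\in(0,1)$ with density $\gamma t^{\gamma-1}$, where $\gamma>0$.
> 2. Independently for each $i$, set $a_i=\mathcal M_i(D)$ with probability $t$, and $a_i=\bot$ otherwise.
> 3. Publish $F(a_1,\dots,a_k)$.

The rule may now read the values $a_i$. Its pivot number is defined as before, where removing $i$ means replacing $a_i$ by $\bot$.

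### 6.1 Privacy Proof for Alg. 2

**Theorem 10.** *If $s(f_y)\le c$ for every $y$, then Alg. 2 is $(2c+\gamma)\epsilon_0$-DP.*

*Proof.* Let $Q_D(t)$ be the probability of $y$ on $D$, given $t$. Put $t'=te^{-\epsilon_0}$. For every possible value $v\ne\bot$,

$$\theta_i(v)=\frac{t'\Pr[\mathcal M_i(D')=v]}{t\Pr[\mathcal M_i(D)=v]}\in[e^{-2\epsilon_0},1].$$

We can therefore generate the vector for $(D',t')$ from the vector $a$ for $(D,t)$. Keep each entry $a_i\ne\bot$ independently with probability $\theta_i(a_i)$, and replace it by $\bot$ otherwise.

For fixed $a$, the probability of $y$ is a function of the set of kept entries, with pivot number at most $c$. Applying Lemma 6 at $p=\mathbf 1$ and averaging over $a$ gives $Q_D(t)\le e^{2c\epsilon_0}Q_{D'}(t')$. Hence

$$\int_0^1\gamma t^{\gamma-1}Q_D(t)\,dt\le e^{(2c+\gamma)\epsilon_0}\int_0^{e^{-\epsilon_0}}\gamma(t')^{\gamma-1}Q_{D'}(t')\,dt' .$$

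The last integral is at most the probability of $y$ on $D'$. ∎

### 6.2 Backtracking

Consider a finite rooted tree of height $h$. Each non-root node runs an $\epsilon_0$-DP algorithm, which may depend on the values returned at its ancestors. Depth-first search abandons a node that returns $\bot$. It publishes the first successful root-to-leaf path together with its values, or reports failure.

**Corollary 11.** *With random dropping, this search is $(2h+\gamma)\epsilon_0$-DP, whatever the size of the tree. Its success probability is at least $\gamma/(\gamma+h)$ times that of the search without dropping.*

*Proof.* Give a coordinate to each pair of a node and a list of ancestor values. Removing a result outside the published path only prunes a subtree, and leaves that path as the first successful one. Removing a result cannot turn failure into success. So every output has pivot number at most $h$, and Theorem 10 applies.

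A successful path of the undropped search survives dropping with probability at least $\mathbb E\,t^h=\gamma/(\gamma+h)$. ∎

Applied to the individual calls, the theorem of [10] pays for every successful node, including abandoned ones. Their number can be exponential in $h$. Alternatively, private selection [19, 22] over entire paths costs $O(h\epsilon_0)$, but it shares no work between attempts. If each stage succeeds with probability $1/2$, it needs about $2^h$ attempts.

### 6.3 Every Private Rule Contains a Noisy Threshold

The variable $-\ln t$ plays the role of threshold noise. One may ask whether private tests can be combined by some essentially different device. For a rule $F$ on subsets of $[k]$, let $F^\circ$ be the rule that removes each positive with probability $1/2$ and then applies $F$.

**Theorem 12.** *Let $C>0$. Suppose that for every $\epsilon_0>0$, applying $F$ to any $k$ independent $\epsilon_0$-DP tests is $C\epsilon_0$-DP. Then:*

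*(a) every output of $F^\circ$ has pivot number at most $C$;*

*(b) there is a rule $G$ such that $F^\circ$ is exactly random dropping with $\gamma=C$, followed by $G$.*

*Proof.* Fix an output $y$. Its probability under $F^\circ$ is $f^\circ(p)=f(p/2)$. Take $p\in(0,1)^k$, signs $\sigma_i\in\{\pm1\}$, and a small $\epsilon_0$. Consider queries of sensitivity $\epsilon_0$ with answers $\ln p_i$ on $D$ and $\ln p_i+\sigma_i\epsilon_0$ on $D'$. Adding $\mathsf{Lap}(1)$ and comparing with zero gives $\epsilon_0$-DP tests. They are positive with probabilities $p_i/2$ and $p_ie^{\sigma_i\epsilon_0}/2$.

Apply the hypothesis, let $\epsilon_0\to0$, and maximize over the signs. This gives

$$\sum_i|p_i\partial_if^\circ(p)|\le Cf^\circ(p).\tag{5}$$

By continuity, (5) holds on $[0,1]^k$. At the vertices of the cube, (1) and (5) give (a).

For (b), define the multilinear functions

$$g_y(p)=f_y^\circ(p)+\frac1C\sum_ip_i\partial_if_y^\circ(p).$$

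They are nonnegative by (5). They sum to 1 because $\sum_yf_y^\circ\equiv1$. Hence they are the output probabilities of a rule $G$. Finally,

$$\frac d{dt}\Big[t^Cf_y^\circ(t\mathbf 1_A)\Big]=Ct^{C-1}g_y(t\mathbf 1_A),$$

so $f_y^\circ(A)=\int_0^1Ct^{C-1}g_y(t\mathbf 1_A)\,dt$. This is (b). ∎

The bound in (a) concerns $F^\circ$. We do not claim it for $G$.

## 7. Related Work

SVT originates with Dwork et al. [14] and was developed further by Hardt and Rothblum [15]. The failure of variants without a cutoff is studied in [8, 21, 23]. Alg. 1 takes its noise scales and its threshold shift from [21].

Later work enlarged what SVT can publish in particular directions. Ding et al. [11] study the free release of gaps above the threshold. Bun, Steinke and Ullman [4] pay only for answers between two thresholds. Kaplan, Mansour and Stemmer [17] charge records individually. Cohen and Lyu [9] charge for published results that hit a designated target. The last three works give approximate DP. Chadha, Sistla and Viswanathan [5] decide whether an SVT-like automaton is private up to a constant factor in $\epsilon$, in a model where the output reveals each comparison. To our knowledge, the exact charge for a general function of secret outcomes has not been determined before.

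Selection from private candidates is due to Liu and Talwar [19], and was refined by Papernot and Steinke [22]. Cohen et al. [10] introduced the dropping distribution of Alg. 2 and the change of variable used with it. They proved $(2c+\gamma)\epsilon_0$-DP when $c$ counts selections and positive tests. Each of these has pivot number one, and Theorem 10 extends their bound to all rules. Chaturvedi, Henzinger and Upadhyay [7] study the accuracy of generalized private testing. Jiang, Zhang and Joshi [16] optimize randomized majority rules over private tests.

Several of our tools have counterparts outside privacy. Identity (1) is a form of the Margulis–Russo formula. A bound on the pivot number is a one-sided version of the self-bounding condition of Boucheron, Lugosi and Massart [3]. Controlling biased product measures through restrictions of the uniform measure is familiar in pseudorandomness [6], and Agrawal [1] relates first-level Fourier weight to distinguishing biased coins. Lemma 1 is a one-sided, multiplicative statement of this kind.

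## 8. Conclusion

Every function of the outcomes of SVT has an exact price. With Laplace noise it is the total posterior bias of Definition 3, and with exponential noise it is the pivot number. The cutoff is the special case in which each reported positive costs one unit. The pivot number also bounds the cost of combining arbitrary private algorithms, which allows unlimited backtracking.

These results concern pure DP, and the converse concerns rules that share a threshold with the rest of a run. We have not determined the exact loss of an arbitrary rule used in isolation, or the corresponding prices under approximate DP.
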